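# Calendar Time Counts Twice: Minimax Rates for Heterogeneous Treatment Effects in Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Lipschitz treatment effect function can be estimated from panel data when the baseline is an arbitrary matrix of bounded rank and one of the $p$ covariates is calendar time. Under staggered adoption with $N$ observations, the minimax mean absolute error is of order $N^{-1/(p+2)}$, as in ordinary regression. The minimax uniform error is of order $(\log N/N)^{1/(p+3)}$, as if there were one more covariate. The exponent of the $L^q$ risk changes at $q=p+2$. We derive these rates for a class of treatment patterns that also includes random spells and switchbacks, and we attain them with a regression tree computed in polynomial time. Trees that estimate each leaf from its own time periods are polynomially suboptimal, even in mean absolute error.

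## 1 Introduction

Consider a program that is rolled out to $n$ regions over $T$ periods. Its effect differs between regions and drifts over time. Untreated outcomes are driven by a few unobserved factors, so they form a low-rank matrix. We would like to recover the effect as a function of a region's characteristics and the date.

Levi, Paulson, Perakis and Zhang [1] model such an effect as a Lipschitz function of $p$ covariates, which may vary by unit alone or by time alone. Their estimator, PaCE, is a regression tree. Their theory bounds its error in every leaf, while their experiments measure mean absolute error. They credit its accuracy to the use of the whole panel in estimating each leaf.

In ordinary regression with $N=nT$ observations, none of these distinctions affects the exponent. Averaging within leaves attains the optimal rate $N^{-1/(p+2)}$ in every norm, up to a logarithm [3]. We ask whether this survives an unknown low-rank baseline. It does not, and we make the following contributions.

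**Minimax rates that depend on the loss (Theorem 3.4 and Corollary 3.5).** Under staggered adoption, for the panel shapes in Assumption 3.2, the minimax $L^q$ risk is of order

$$
N^{-\frac1{p+2}}\quad(1\le q<p+2),\qquad N^{-\frac{1+1/q}{p+3}}\quad(p+2<q<\infty),\qquad \Big(\frac{\log N}{N}\Big)^{\frac1{p+3}}\quad(q=\infty).
$$

The slower rates persist when the factors are strong and known, and when every period has many treated and untreated units. We also find how the rates depend on the frequency of treatment switches.

**An optimal tree with no condition on the factors (Theorem 3.3).** Our estimator needs only an upper bound on the rank of the baseline. It requires no incoherence, no signal strength, and no identification condition linking the baseline to the treatment pattern.

**Pooling across leaves is necessary (Theorem 3.6).** Suppose that a tree's partition is chosen without the outcomes and that each leaf is estimated from its own periods. Under staggered adoption, its worst-case mean absolute error is at least of order $N^{-1/(p+3)}$.

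One mechanism lies behind all three results. A factor concentrated on a short time window can absorb the effect on every unit whose treatment is constant there, leaving only the units that switch inside the window. However, a baseline of rank $r$ can do this in only $O(r)$ windows of each length.

### 1.1 Related literature

PaCE [1] builds on the de-biased convex estimator of [2]. Its guarantee allows $O(\log n)$ leaves, so the resulting bound for the effect function decays at best as a power of $\log n$. It assumes identification and signal-strength conditions. It also allows several treatments and more general covariates than we do.

The closest nonparametric result we know is that of Feng, Li, Peng and Tong [4]. They obtain the usual $L^2$ rate for varying coefficients with interactive fixed effects, assuming strong factors, non-collinearity, and an index drawn independently for each observation. Mehrotra et al. [5] bound row-wise errors for incoherent low-rank outcomes under independent assignments. Completion methods [6, 7, 8] handle staggered adoption under conditions on the baseline and do not use smoothness of the effect. The methods of [9, 10] are robust to weak factors and target a scalar. To our knowledge, the dependence of the exponent on the loss has not been observed in this model.

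Similar exponents arise in regression with a design density that vanishes at a point [11, 12]. Here the shortage of information is created by the baseline, at dates that the design does not reveal.

Our estimator borrows several ideas:

- The unit weights combine residualization [13] with minimum-variance balancing [14].
- The baseline is removed by maximum-volume cross approximation [15], with a scaled determinant as in [16].
- Giving up a few rows and columns in place of assuming incoherence appears in [17, 18].
- The rule for accepting a refinement follows Lepski's method [19].

### 1.2 General notation

We write $\|\cdot\|_q$ for the $L^q$ norm of a function or the $\ell^q$ norm of a vector, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\circ$ for the entrywise product. Put $N=nT$. Let $N_q=N$ for $q<\infty$ and $N_\infty=N/\log N$.

Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $p,q,r$ and on $\gamma,\underline c,\bar c$ below. They do not depend on $n$, $T$ or $S$. All statements are for sufficiently large $N$.

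## 2 Model and algorithm

We use the model of [1] with a single treatment $W\in\{0,1\}^{n\times T}$:

$$
O=M^\star+\mathcal T^\star(\mathbf X)\circ W+E .
$$

The covariates of unit $z$ in period $t$ are $X^{zt}=(u_z,t/T)\in[0,1]^p$, where $u_z\in[0,1]^d$ and $d=p-1\ge1$. We call the last coordinate the *date*. The function $\mathcal T^\star$ belongs to the class $\mathcal L$ of functions that are bounded by 1 and 1-Lipschitz in the maximum norm. The baseline $M^\star$ is any matrix of rank at most $r$, where $r\ge1$ is fixed. Unit fixed effects add one to the rank.

The *design* consists of $u_1,\dots,u_n$ and $W$, and the baseline may depend on it arbitrarily. Given both, the entries of $E$ are independent with $\mathbb E e^{sE_{zt}}\le e^{s^2/2}$ for all real $s$. Risks are conditional on the design. For $q\in[1,\infty]$ and standard Gaussian noise, the minimax risk is

$$
R_q=\inf_{\hat{\mathcal T}}\ \sup_{\operatorname{rank}M^\star\le r,\ \mathcal T^\star\in\mathcal L}\mathbb E\|\hat{\mathcal T}-\mathcal T^\star\|_q .
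$$

The treatment pattern enters through two parameters, $S\ge1$ and $\gamma\in(0,1]$. Roughly, a fraction $(S\Delta)^\gamma$ of the units change treatment between two dates $\Delta$ apart. Assumption 3.1 makes this precise, with constants $0<\underline c\le1\le\bar c$. Staggered adoption has $S=\gamma=1$. Define

$$
\epsilon_0=N_q^{-1/(p+2)},\qquad \epsilon_1=(S^\gamma N_q)^{-1/(p+2+\gamma)},\qquad q^\star=\frac{p+2}{\gamma}.
$$

Here $\epsilon_0$ is the usual regression rate, and $\epsilon_1$ is the rate supported by the units that switch inside a leaf. We assume throughout that $S\epsilon_0\le1\le T\epsilon_0$. The identity

$$
(S\epsilon_1)^{q^\star+1}=(S\epsilon_0)^{q^\star}\tag{1}
$$

then gives $\epsilon_0\le\epsilon_1$.

### 2.1 Contrasting the units within each leaf

A *level* is a power of two $h\in[\epsilon_0,2\epsilon_1)$. Let $H\in[\epsilon_1,2\epsilon_1)$ be the largest level. At level $h$, divide $[0,1]^d$ into $K=h^{-d}$ cubes $Q$. Divide the dates into *blocks* $I_j=((j-1)h,jh]$, with 0 added to $I_1$. The *leaves* are the sets $Q\times I_j$.

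Let $B_j=\{t:t/T\in I_j\}$, so that $Th/2\le|B_j|\le2Th$. A bar denotes an average over $B_j$, as in $\bar W_{zj}$. A vector $x\in\mathbb R^K$ defines a step function on the cubes, and $\|x\|$ without a subscript denotes the $L^q$ norm of that function.

Each level has a window length $\Delta_h$. With $\kappa=(2\bar c/\underline c)^{1/\gamma}$, set

$$
D_h=S^{-1}(\epsilon_0/h)^{q^\star}=\epsilon_1(\epsilon_1/h)^{q^\star},\qquad \Delta_h=\max\{\kappa h,\ D_h/8\}.
$$

In particular, $\Delta_H=\kappa H$. The term $D_h$ grows as the leaves shrink, which lets a small leaf use units that switch well outside it. Blocks $i$ and $j$ are *far* if $|i-j|h\ge3\Delta_h$, and *near* otherwise. Block $i$ is *interior* if $I_i\subset(2\Delta_h,1-2\Delta_h]$.

Fix the constants

$$
G=10(r+1)^3,\qquad b=\lceil27r\kappa\rceil,\qquad \eta=\frac1{2(b+1)G}.
$$

For each cube $Q$ and interior block $i$, the *contrast* $a^{Q,i}\in\mathbb R^n$ minimizes $\|a\|_2$ among vectors supported on $\{z:u_z\in Q\}$ that satisfy

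$$
\sum_za_z\bar W_{zi}=1,\qquad \Big|\sum_za_z\bar W_{zj}\Big|\le\frac{\eta h}{H}\ \text{ for all $j$ far from $i$},\qquad \|a\|_1\le12.\tag{2}
$$

This convex quadratic program involves only the design. If any of these programs is infeasible, our estimator returns zero.

Let $\tilde{\mathcal T}$ be a current estimate that is constant on the leaves, with values $\tilde\tau_j\in\mathbb R^K$ on block $j$. Let $\tau_j^\star\in\mathbb R^K$ list the values of $\mathcal T^\star$ at the centers of the same leaves. The correction we seek is $F_j=\tau_j^\star-\tilde\tau_j$. For interior $i,j$, compute $Y_{ij}\in\mathbb R^K$ by

$$
Y_{ij}(Q)=\sum_za^{Q,i}_z\big(\bar O_{zj}-\tilde\tau_j(Q)\bar W_{zj}\big).
$$

An array of vectors $L_{ij}\in\mathbb R^K$ has *rank at most $r$* if $L_{ij}=\sum_{\ell=1}^rx_{i\ell}y_{j\ell}$ with $x_{i\ell}\in\mathbb R^K$ and $y_{j\ell}\in\mathbb R$.

**Lemma 2.1 (Error decomposition).** *Let $\xi_{ij}(Q)=\sum_za_z^{Q,i}\bar E_{zj}$. There is an array $L$ of rank at most $r$ such that, whenever $i$ and $j$ are far or equal,*

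$$
\big\|Y_{ij}-L_{ij}-\mathbf 1_{\{i=j\}}F_i\big\|\le6h+\|\xi_{ij}\|+\frac{\eta h}{H}\|F_j\|.
$$

### 2.2 Removing the baseline

By Lemma 2.1, the corrections appear on the diagonal of $Y$, while the far entries show only the baseline. We predict the baseline on the diagonal from a few far entries.

Given a tolerance $\varepsilon>0$, put $\nu=3(r+1)^2\varepsilon$. A *cross* of size $s\le r+1$ consists of rows $(\theta_k,i_k)$ and columns $j_l$, for $k,l\in[s]$. Each $\theta_k$ is a linear functional of norm at most 1 on $(\mathbb R^K,\|\cdot\|)$. All the blocks are interior, and every $i_k$ is far from every $j_l$. The *score* of the cross is $|\det P|/\nu^s$, where $P_{kl}=\theta_k(Y_{i_kj_l})$.

Start from the empty cross, whose score is 1. Make any of the following moves as long as it yields a cross with more than twice the current score:

- add one row and one column;
- delete one row and one column;
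- replace one row, or replace one column.

The determinant is linear in a new functional, so the best choice is a norming functional of an explicit vector. There are at most $(r+1)\log_2\big(2+(r+1)\max\|Y_{ij}\|/\nu\big)$ moves.

At termination, call an interior block *free* if it is far from every $i_k$ and every $j_l$. For free $j$, define

$$
\beta_j=P^{-1}\big(\theta_k(Y_{i_kj})\big)_{k\in[s]},\qquad \hat F_j=Y_{jj}-\sum_l\beta_{jl}Y_{jj_l}.
$$

For all other blocks, set $\hat F_j=0$.

**Lemma 2.2 (Few exceptional windows).** *Suppose that $L$ has rank at most $r$ and that $\|Y_{ij}-L_{ij}-\mathbf 1_{\{i=j\}}F_i\|\le\varepsilon$ whenever $i,j$ are far or equal. Then $\|\hat F_j-F_j\|\le G\varepsilon$ for all $j$, except for blocks of total length at most $27r\Delta_h$.*

### 2.3 Growing the tree

Let $C_1$ be the constant in Lemma B.2, and put $\rho=2(b+1)GC_1+4b+2$. The subroutine $\mathrm{Correct}(h,e)$ forms $Y$ at level $h$ from the current estimate and returns $\hat F$, using the tolerance $\varepsilon=C_1h+\eta eh/H$. The argument $e$ is an upper bound on the current error.

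> **Algorithm 1.** Start with $\tilde{\mathcal T}=0$ on the leaves of level $H$, and with $e=1$.
>
> **Step 1.** Repeat $\log_2(1/H)$ times:
> - Compute $\hat F=\mathrm{Correct}(H,e)$.
> - Simultaneously replace each $\tilde\tau_j$ by the coordinatewise median of $\tilde\tau_i+\hat F_i$ over $2b+1$ consecutive blocks $i$ that include $j$.
> - Set $e\leftarrow e/2+(\rho/2-1)H$.
>
> **Step 2.** For each remaining level $h=H/2,H/4,\dots$:
> - Halve every leaf in every coordinate, keeping its value.
> - Compute $\hat F=\mathrm{Correct}(h,5\rho H)$.
> - Add $\hat F_j$ to $\tilde\tau_j$ for each $j$ with $\|\hat F_j\|\le3\rho h$.
>
> **Output** $\hat{\mathcal T}$, the truncation of $\tilde{\mathcal T}$ to $[-1,1]$.

Step 1 gives accuracy of order $\epsilon_1$ at every date, because the median discards the exceptional blocks. Step 2 improves the accuracy at most dates. Its acceptance rule limits the harm done at the others.

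## 3 Theoretical guarantees

### 3.1 Upper bound

Our assumptions concern the design and the shape of the panel.

**Assumption 3.1 (Design).** The pairs $(u_z,W_{z\cdot})$ are i.i.d., and the following hold almost surely.

(a) *Coverage.* The density of $u_z$ is at least $\underline c$ on $[0,1]^d$.

(b) *Persistence.* $\Pr(W_{zt}\ne W_{zt'}\mid u_z)\le\bar c\,(S|t-t'|/T)^\gamma$ for all $t,t'$.

(c) *Local overlap.* For integers $1\le m\le T/(4S)$ and $m<t\le T-m$,

$$
\mathbb E\Big[\operatorname{Var}\big(W_{zt}\mid u_z,(W_{zt'})_{|t'-t|\ge m}\big)\,\Big|\,u_z\Big]\ge\underline c\,(Sm/T)^\gamma .
$$

Part (c) says that a unit's distant past and future do not determine its present treatment. It is a binary analogue of local nondeterminism for Gaussian processes [20]. The propensities may be unknown and need not be smooth in $u_z$.

**Assumption 3.2 (Panel shape).** For a sufficiently small constant $c_0>0$,

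$$
S\epsilon_0\le c_0,\qquad T\epsilon_0\ge1,\qquad n\epsilon_1^d(S\epsilon_1)^\gamma\ge(\log N)/c_0 .
$$

These conditions say that treatment usually stays constant within a leaf, that every leaf contains a period, and that the window around a leaf of side $\epsilon_1$ contains at least of order $\log N$ switching units. For $S=\gamma=1$ they amount to $T^{p/3}\lesssim n\lesssim T^{p+1}$, up to logarithms.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold. With probability $1-O(1/N)$ over the design, Algorithm 1 satisfies, for every $M^\star$ of rank at most $r$ and every $\mathcal T^\star\in\mathcal L$,*

$$
\mathbb E\|\hat{\mathcal T}-\mathcal T^\star\|_q\lesssim
\begin{cases}\epsilon_0+\epsilon_1^{1+1/q},&q\ne q^\star,\\[2pt]
\epsilon_0+\epsilon_1^{1+1/q}\log^{1/q}(2\epsilon_1/\epsilon_0),&q=q^\star.\end{cases}
$$

### 3.2 Lower bounds

The lower bounds apply to deterministic designs. They require only that treatment vary little within the blocks of level $H$:

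$$
V:=\sum_j\sum_z\sum_{t\in B_j}(W_{zt}-\bar W_{zj})^2\le2\bar c\,N(SH)^\gamma.\tag{3}
$$

Every pattern with at most $S$ switches per unit on average satisfies (3) with $\gamma=1$. Indeed, at most $Sn$ pairs $(z,j)$ contribute to $V$, and each contributes at most $|B_j|/4$.

**Theorem 3.4.** *For every design satisfying (3) and every $q\in[1,\infty]$,*

$$
R_q\gtrsim\epsilon_0+\epsilon_1^{1+1/q}.
$$

The proof uses baselines that share the same time factors, so revealing those factors does not help. Their nonzero singular values may be arbitrarily large. What matters is that one factor is a short-lived shock, which can be placed in the middle half of the panel.

**Corollary 3.5 (Minimax rate).** *Under Assumptions 3.1 and 3.2, with probability $1-O(1/N)$ over the design,*

$$
R_q\asymp\epsilon_0+\epsilon_1^{1+1/q}\qquad(q\ne q^\star).
$$

*If, in addition, $\Pr(W_{zt}=1)\le\bar c(St/T)^\gamma$ for all $t$, then the bound of Theorem 3.3 is also the order of $R_{q^\star}$.*

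The additional condition says that the rollout starts with almost no treated units.

We next quantify the value of pooling. Call an estimator *leafwise* if it has two properties. First, it is constant on each box of a finite partition of $[0,1]^p$ that depends only on the design. Second, its value on a box depends only on the design and on the outcomes in the periods that the box covers. It may use the outcomes of all units in those periods.

**Theorem 3.6.** *Let $q=1$. For every design satisfying (3), every leafwise estimator has*

$$
\sup_{M^\star,\,\mathcal T^\star\in\mathcal L}\mathbb E\|\hat{\mathcal T}-\mathcal T^\star\|_1\gtrsim\epsilon_1
$$

*under Gaussian noise. This holds even if $M^\star$ is restricted to have rank at most one and entries in $[0,1]$.*

By comparison, Algorithm 1 has mean absolute error $O(\epsilon_0)$. The hard baseline here is a seasonal factor. Its loadings are confounded with the effect within any one season.

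## 4 Evaluation on standard treatment patterns

**Proposition 4.1.** *The following patterns satisfy Assumption 3.1(b) and (c), with constants independent of $n$, $T$ and $S$.*

1. *Staggered adoption ($S=\gamma=1$). Here $W_{zt}=\mathbf 1\{A_z\le t\}$ with $A_z\in[T]\cup\{\infty\}$, and $\Pr(A_z=t\mid u_z)\asymp1/T$ for $2\le t\le T$.*
2. *Random spells ($S=\gamma=1$). With a fixed positive probability, a unit is treated between two independent uniform periods. Otherwise it is never treated.*
3. *Switchbacks ($\gamma=1$). Treatment starts from a fair coin and flips independently in each period with probability $\min\{1/2,\Lambda_z/T\}$, where $\Lambda_z=S$.*
4. *Heterogeneous switchbacks ($\gamma<1$). These are as in 3, but with $\Pr(\Lambda_z>x)=(S/x)^\gamma$ for $x\ge S$.*

*In patterns 2–4, treatment is independent of $u_z$.*

Pattern 1 gives the rates in the introduction. It allows fixed positive fractions of always-treated and never-treated units. In that case, averaging $O-M^\star$ over treated entries would attain $\epsilon_0$ for every $q$ if $M^\star$ were known. The slower rates are then due entirely to the unknown baseline.

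Pattern 2 is a version of the non-adaptive pattern in the experiments of [1]. For it, and for uniformly distributed adoption dates, Corollary 3.5 covers every $q$. The critical rate is $R_{p+2}\asymp(\log N/N)^{1/(p+2)}$.

Pattern 3 answers a design question. By Theorem 3.4, any pattern with at most $S\le1/\epsilon_0$ switches per unit has $R_\infty\gtrsim\epsilon_0(S\epsilon_0)^{-1/(p+3)}$. The usual uniform rate therefore requires

$$
S\gtrsim(N/\log N)^{1/(p+2)}
$$

switches per unit. Conversely, switchbacks with $S=c_0/\epsilon_0$ attain that rate whenever Assumption 3.2 holds.

## 5 Discussion and Future Work

When treatment is persistent, an unknown low-rank baseline leaves the rate of the mean absolute error unchanged but slows the rate of the worst error polynomially. A small average error is therefore not evidence of equally small errors in every leaf.

One gap remains. At $q=q^\star$, without the additional condition of Corollary 3.5, our bounds differ by at most a factor $\log^{1/q}N$.

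Algorithm 1 uses the constants of Assumption 3.1, and its own constants are large. We have not tested it numerically. Adapting to $(S,\gamma)$, finding the sharp dependence on $r$, and treating smoother effects or covariates that vary by both unit and time remain open.

## A Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Put $L_{ij}(Q)=\sum_za_z^{Q,i}\bar M^\star_{zj}$. Writing $M^\star$ as a sum of $r$ outer products shows that $L$ has rank at most $r$.

On the leaf $Q\times I_j$, the function $\mathcal T^\star$ is within $h/2$ of $\tau^\star_j(Q)$. Since $\|a^{Q,i}\|_1\le12$,

$$
\Big|Y_{ij}(Q)-L_{ij}(Q)-F_j(Q)\sum_za_z^{Q,i}\bar W_{zj}-\xi_{ij}(Q)\Big|\le6h.
$$

The first two constraints in (2) complete the proof. ∎

**Proof of Lemma 2.2.** The final score is at least 1, so $P$ is invertible.

*The final cross has size at most $r$.* Deleting row $k$ and column $l$ multiplies the score by $\nu|(P^{-1})_{lk}|$. Hence all entries of $P^{-1}$ are at most $2/\nu$ in absolute value. Suppose that $s=r+1$. The matrix $P_0=[\theta_k(L_{i_kj_l})]$ has rank at most $r$, so it is singular. But in spectral norm,

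$$
\|P^{-1}\|_{\rm op}\|P-P_0\|_{\rm op}\le2(r+1)^2\varepsilon/\nu<1,
$$

which makes $P_0$ invertible. Thus $s\le r$.

*The interpolation coefficients are bounded.* Let $i,j$ be free. By Cramer's rule, replacing column $l$ by $j$ multiplies the score by $|\beta_{jl}|$, so $|\beta_{jl}|\le2$. Define

$$
\alpha_{ik}=\sum_lY_{ij_l}(P^{-1})_{lk}\in\mathbb R^K.
$$

Replacing row $k$ by $(\theta,i)$ multiplies the score by $|\theta(\alpha_{ik})|$. Taking the supremum over $\theta$ gives $\|\alpha_{ik}\|\le2$.

*The residual baseline is small on far pairs.* For any array $Z$ and free $i,j$, define

$$
Z'_{ij}=Z_{ij}-\sum_l\beta_{jl}Z_{ij_l}-\sum_k\alpha_{ik}\,\theta_k\Big(Z_{i_kj}-\sum_l\beta_{jl}Z_{i_kj_l}\Big).
$$

For $Z=Y$, the last sum vanishes by the definition of $\beta_j$. In particular, $Y'_{jj}=\hat F_j$. For $Z=L$,

$$
L'_{ij}=\sum_{\ell=1}^r\Big(x_{i\ell}-\sum_k\alpha_{ik}\theta_k(x_{i_k\ell})\Big)\Big(y_{j\ell}-\sum_l\beta_{jl}y_{j_l\ell}\Big),
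$$

so $L'$ has rank at most $r$.

Every entry in the definition of $Z'_{ij}$, other than $Z_{ij}$, belongs to a far pair. Taking $Z=Y-L$ therefore gives, for free $i,j$ that are far or equal,

$$
\|Y'_{ij}-L'_{ij}-\mathbf 1_{\{i=j\}}F_i\|\le(2r+1)^2\varepsilon.\tag{4}
$$

If $i,j$ are free and far, adding the row $(\theta,i)$ and the column $j$ multiplies the score by $|\theta(Y'_{ij})|/\nu$, by the Schur complement formula. Thus $\|Y'_{ij}\|\le2\nu$. By (4),

$$
\|L'_{ij}\|\le\varepsilon':=10(r+1)^2\varepsilon.
$$

*It is small on most of the diagonal.* Call a free block $i$ *spoiled* if $\|L'_{ii}\|>r\varepsilon'$. Suppose that $r+1$ spoiled blocks are pairwise far. For each, choose a norming functional $\vartheta_i$ of $L'_{ii}$. The $(r+1)\times(r+1)$ matrix $[\vartheta_i(L'_{ij})]$ is strictly diagonally dominant and has rank at most $r$, which is impossible. So a maximal pairwise far family of spoiled blocks has at most $r$ members, and every spoiled block is near one of them.

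For a free block that is not spoiled, (4) gives

$$
\|\hat F_i-F_i\|\le r\varepsilon'+(2r+1)^2\varepsilon\le G\varepsilon.
$$

Every other interior block is near one of at most $2s+r\le3r$ blocks. The blocks near a given block have total length at most $7\Delta_h$. The non-interior blocks have total length at most $6\Delta_h$. The exceptional length is therefore at most $27r\Delta_h$. ∎

## B Proof of Theorem 3.3

We use two lemmas, which are proved in Appendices B.1 and B.2.

**Lemma B.1.** *With probability $1-O(1/N)$ over the design, all the programs (2) are feasible, and the contrasts at level $h$ satisfy $\|a^{Q,i}\|_2^2\le384\,\underline c^{-2}N_qh^3/n$.*

**Lemma B.2.** *There is a constant $C_1$ such that, for every such design, with probability $1-O(1/N)$ over the noise, $6h+\|\xi_{ij}\|\le C_1h$ at all levels and for all interior $i,j$.*

The complement of the second event contributes $O(1/N)$ to the risk, so we work on that event. The rest of the argument is deterministic. In particular, reusing the data in successive calls causes no difficulty.

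Call block $j$ *good* in a call to $\mathrm{Correct}(h,e)$ if

$$
\|\hat F_j-F_j\|\le G(C_1h+\eta eh/H).\tag{5}
$$

If $\max_j\|F_j\|\le e$, then Lemmas 2.1 and 2.2 show that the other blocks have total length at most $27r\Delta_h$.

For a date $v$, put $\mathrm{err}(v)=\|\tilde{\mathcal T}(\cdot,v)-\mathcal T^\star(\cdot,v)\|_q$. For $v\in I_j$, this is within $h/2$ of $\|F_j\|$.

**Analysis of Step 1.** We show by induction that $\max_j\|F_j\|\le e$. This holds initially. Since $\Delta_H=\kappa H$, each call has at most $b$ blocks that are not good. Among the $2b+1$ blocks used for $j$, choose $b+1$ good ones.

In each coordinate, the median lies between the smallest and the largest of these $b+1$ values. Also, $|\tau_i^\star(Q)-\tau_j^\star(Q)|\le2bH$ for these blocks. Bounding a maximum by a sum, the new value of $\|F_j\|$ is at most

$$
(b+1)G(C_1H+\eta e)+2bH=e/2+(\rho/2-1)H.
$$

This is the updated $e$. At the end of Step 1 we have $e\le(\rho-1)H$, and so $\mathrm{err}(v)\le\rho H$ for all $v$.

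**Analysis of Step 2.** The accepted corrections at any date have total norm at most $3\rho H$. Hence $\mathrm{err}(v)\le4\rho H$ throughout, and $e=5\rho H$ is valid in every call. This proves the theorem for $q=\infty$.

By the choice of $\rho$ and $\eta$, the right side of (5) is now

$$
(GC_1+5G\eta\rho)h\le(\rho-\tfrac12)h.
$$

Suppose that $\mathrm{err}(v)\le2\rho h$ before level $h$, as it is for $h=H/2$. If the block $j$ containing $v$ is good, then

$$
\|\hat F_j\|\le2\rho h+\tfrac h2+(\rho-\tfrac12)h=3\rho h.
$$

The correction is accepted, and afterwards $\mathrm{err}(v)\le\rho h$.

It follows that a date that is good at every level ends with error at most $2\rho\epsilon_0$. A date that first fails to be good at level $h$ ends with error at most

$$
2\rho h+3\rho(h+h/2+\cdots)\le8\rho h.
$$

Integrating over dates gives

$$
\|\hat{\mathcal T}-\mathcal T^\star\|_q^q\le(2\rho\epsilon_0)^q+\sum_h27r\Delta_h(8\rho h)^q
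\lesssim\epsilon_0^q+\epsilon_1^{q+1}+\epsilon_1^{q^\star+1}\sum_hh^{q-q^\star}.
$$

For $q<q^\star$, the last term is $O(\epsilon_0^q/S)$ by (1). For $q>q^\star$, it is $O(\epsilon_1^{q+1})$. For $q=q^\star$, it is $O(\epsilon_1^{q+1}\log(2\epsilon_1/\epsilon_0))$. ∎

### B.1 Proof of Lemma B.1

Fix a level $h$, a cube $Q$, an interior block $i$, and a period $t\in B_i$. By (1), $S\epsilon_1\le\sqrt{c_0}$. Since $SD_h\le1$, we have $S\Delta_h\le1/8$ for small $c_0$. Thus $m=\lceil\Delta_hT\rceil$ satisfies $m\le2\Delta_hT\le T/(4S)$ and $m<t\le T-m$. Define

$$
\pi_z=\mathbb E\big[W_{zt}\mid u_z,(W_{zt'})_{|t'-t|\ge m}\big],\qquad \zeta_z=\mathbf 1\{u_z\in Q\}(W_{zt}-\pi_z),\qquad \mu=n\,\mathbb E\zeta_z^2 .
$$

We have $(SD_h)^\gamma=1/(N_qh^{p+2})$ and $n\epsilon_1^d(S\epsilon_1)^\gamma=n/(N_q\epsilon_1^3)$. Assumptions 3.1 and 3.2 therefore give

$$
\mu\ge n\Pr(u_z\in Q)\,\underline c(S\Delta_h)^\gamma\ge\frac{\underline c^2n}{8N_qh^3}\ge\frac{\underline c^2}{64c_0}\Big(\frac Hh\Big)^3\log N.\tag{6}
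$$

We compute three expectations.

- Since $W_{zt}$ is binary, $n\,\mathbb E|\zeta_z|=2\mu$.
- If $j$ is far from $i$, every $t'\in B_j$ has $|t'-t|\ge2\Delta_hT\ge m$. Hence $\mathbb E\zeta_z\bar W_{zj}=0$.
- We have $n\,\mathbb E\zeta_zW_{zt}=\mu$. Persistence, the bound $\Delta_h\ge\kappa h$ and the first inequality in (6) then give

$$
n\,\mathbb E\zeta_z\bar W_{zi}\ge\mu-n\Pr(u_z\in Q)\,\bar c(Sh)^\gamma\ge\mu/2.
$$

Each of the sums $\sum_z|\zeta_z|$ and $\sum_z\zeta_z\bar W_{zj}$ has independent terms bounded by 1 and variance at most $\mu$. For small $c_0$, (6) gives $4\sqrt{\mu\log N}\le\mu/4$. By Bernstein's inequality, each sum is within $4\sqrt{\mu\log N}$ of its mean, except with probability $2N^{-6}$. There are at most $\sum_h2h^{-p-1}\le4N$ sums over all levels and leaves, so a union bound applies.

On this event, $\sum_z\zeta_z\bar W_{zi}\ge\mu/4$. The vector $a=\zeta/\sum_z\zeta_z\bar W_{zi}$ satisfies the equality in (2). Since $\sum_z\zeta_z^2\le\sum_z|\zeta_z|\le3\mu$, it has $\|a\|_1\le12$ and $\|a\|_2^2\le48/\mu$. For far $j$ and small $c_0$,

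$$
\Big|\sum_za_z\bar W_{zj}\Big|\le16\sqrt{\frac{\log N}\mu}\le\frac{128\sqrt{c_0}}{\underline c}\Big(\frac hH\Big)^{3/2}\le\frac{\eta h}H.
$$

Thus $a$ is feasible, and (6) gives the stated bound for the minimizer. ∎

### B.2 Proof of Lemma B.2

Each $\xi_{ij}(Q)/h$ is sub-Gaussian with variance proxy

$$
\frac{\|a^{Q,i}\|_2^2}{h^2|B_j|}\le\frac{768}{\underline c^2}\cdot\frac{N_q}N.
$$

There are at most $\sum_hh^{-p-1}\le2N$ of these variables. For $q=\infty$ the proxy is $O(1/\log N)$, and a union bound proves the lemma.

Let $q<\infty$ and fix $h,i,j$. Different cubes use different units. Hence $\|\xi_{ij}/h\|^q$ is an average of $K$ independent variables whose moments of every order are bounded by constants. Moreover, $K\ge1/H\ge N^{1/(p+3)}/2$.

By the Marcinkiewicz–Zygmund inequality, the centered moment of order $6(p+3)$ of this average is $O(K^{-3(p+3)})=O(N^{-3})$. So the average exceeds its bounded mean by 1 with probability $O(N^{-3})$. A union bound completes the proof. ∎

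## C Proofs of the lower bounds

For a leaf of side $h$, let $\psi_Q(u)$ be the maximum-norm distance from $u$ to $\mathbb R^d\setminus Q$, divided by $h$. Define $\psi_j(v)$ in the same way for $I_j$. The *bump* of the leaf is

$$
\phi_{Q,j}(u,v)=c_1h\,\psi_Q(u)\psi_j(v),
$$

where $c_1\le1$ is a small constant. Any sum of bumps of disjoint leaves belongs to $\mathcal L$. A bump is at least $c_1h/16$ on the *core* of its leaf, the concentric cube of side $h/2$. Hence $\|\phi_{Q,j}\|_q^q\gtrsim h^{q+p}$.

Two standard Gaussian laws whose means are at distance at most 1 have total variation distance at most $1/2$. Every test between them has average error at least $1/4$. This yields a form of Assouad's lemma [21].

**Lemma C.1.** *Let $q<\infty$, and let $\phi_1,\dots,\phi_m$ be bumps of disjoint leaves. For each $\omega\in\{0,1\}^m$, pair the effect $\mathcal T_\omega=\sum_l\omega_l\phi_l$ with a baseline of rank at most $r$. If changing one bit always changes $\mathbb EO$ by at most 1 in Frobenius norm, then*

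$$
R_q\ge\tfrac18\Big(\sum_l\|\phi_l\|_q^q\Big)^{1/q}.
$$

*Proof.* Draw $\omega$ uniformly. Estimate $\omega_l$ by whichever of $0$ and $\phi_l$ is closer to $\hat{\mathcal T}$ in $L^q$ on the $l$-th leaf. Let $J\in[0,1]$ be the fraction of wrong bits, weighted by $\|\phi_l\|_q^q$. Then $\mathbb EJ\ge1/4$, and

$$
\|\hat{\mathcal T}-\mathcal T_\omega\|_q\ge\tfrac12J^{1/q}\Big(\sum_l\|\phi_l\|_q^q\Big)^{1/q}.
$$

Finally, $J^{1/q}\ge J$. ∎

At level $H$, let $V_{Q,j}$ be the contribution of the leaf $Q\times I_j$ to $V$. Call the leaf *quiet* if $I_j\subset(1/4,3/4]$ and $V_{Q,j}\le4H^pV$. By Markov's inequality, at least half of the $H^{-p}/2$ leaves in this range of dates are quiet.

Let $Z^{Q,j}$ be the matrix with entries $\phi_{Q,j}(X^{zt})(W_{zt}-\bar W_{zj})$. For a quiet leaf, (3) and $H<2\epsilon_1$ give

$$
\|Z^{Q,j}\|_{\mathrm F}^2\le8\bar c\,c_1^2NH^{p+2}(SH)^\gamma\le2^{p+6}\bar c\,c_1^2\,N/N_q.\tag{7}
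$$

For $q<\infty$ and small $c_1$, this is at most 1.

### C.1 Proof of Theorem 3.4

Choose a block $j$ in which at least $H^{-d}/2$ leaves are quiet. For bits $\omega_Q$ indexed by these leaves, put

$$
\mathcal T_\omega=\sum_Q\omega_Q\phi_{Q,j},\qquad y_t=\psi_j(t/T),\qquad (x_\omega)_z=c_1H\,\bar W_{zj}\sum_Q\omega_Q\psi_Q(u_z).
$$

Fix any matrix $M'$ of rank at most $r-1$ and any $x\in\mathbb R^n$. Use the baseline $M_\omega=M'+(x-x_\omega)y^\top$, which has rank at most $r$. Then

$$
\mathbb EO=M'+xy^\top+\sum_Q\omega_QZ^{Q,j}.
$$

For $q<\infty$, Lemma C.1 and (7) give

$$
R_q\gtrsim(H^{-d}H^{q+p})^{1/q}\ge\epsilon_1^{1+1/q}.
$$

For $q=\infty$, use the $m\ge H^{-d}/2$ vectors $\omega$ with a single nonzero bit. Their effects are $c_1H/4$ apart in the uniform norm, and $\log m\ge(\log N)/(2p+6)$. By (7), their pairwise Kullback–Leibler divergences are at most $2^{p+6}\bar c\,c_1^2\log N$. Fano's inequality [21] bounds the average error of every test below by

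$$
1-\frac{2^{p+6}\bar c\,c_1^2\log N+\log2}{\log m},
$$

which is at least $1/2$ for small $c_1$. Thus $R_\infty\gtrsim\epsilon_1\ge\epsilon_0$.

It remains to show $R_q\gtrsim\epsilon_0$ for $q<\infty$. Take the smallest level $h<2\epsilon_0$ and the fixed baseline $M'+xy^\top$. At least half of the leaves contain at most $2Nh^p$ observations. The bump of such a leaf changes $\mathbb EO$ by at most $2c_1^2Nh^{p+2}\le1$ in squared Frobenius norm. Lemma C.1 gives $R_q\gtrsim h$. ∎

### C.2 Proof of Corollary 3.5

Replacing $\bar W_{zj}$ by $W_{zt'}$ for a fixed $t'\in B_j$ can only increase $V$. By Assumption 3.1(b), $V/T$ is thus a sum of $n$ independent variables in $[0,1]$ with total mean at most $\bar c\,n(SH)^\gamma$. This quantity is at least $(\log N)/c_0$. Chernoff's bound gives (3), except with probability $N^{-1/(3c_0)}$. Theorems 3.3 and 3.4 now prove the first statement.

For the second statement, let $q=q^\star$. By Theorem 3.4, we may assume that $\epsilon_1/\epsilon_0\ge16$. Consider the levels $h\le\epsilon_1/2$, whose number is of order $\log(2\epsilon_1/\epsilon_0)$. Since $q^\star\ge4$, the date ranges $(D_h/2,D_h]$ are disjoint, and $32h\le D_h\le1$. The range for level $h$ contains at least $D_hh^{-p}/4$ leaves of that level.

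The expected number of treated entries with $t\le D_hT$ is at most

$$
\bar c\,ND_h(SD_h)^\gamma=\bar c\,D_hh^{-p-2}.
$$

Each unit contributes at most $D_hT$ entries, and $n(SD_h)^\gamma\ge(\log N)/c_0$. By Chernoff's bound, with probability $1-O(1/N)$ the count is at most twice this bound at all these levels.

On that event, at least half of the leaves in each range contain at most $16\bar c\,h^{-2}$ treated entries. For small $c_1$, Lemma C.1 applies to all their bumps together, with zero baseline. It gives

$$
R_q^q\gtrsim\sum_hD_hh^{q}\gtrsim\epsilon_1^{q+1}\log(2\epsilon_1/\epsilon_0).\qquad∎
$$

### C.3 Proof of Theorem 3.6

Call a box of the partition *long* if its side in the date coordinate exceeds $H/8$.

Suppose first that the long boxes have total volume at least $2^{-p-3}$. Take $M^\star=0$ and $\mathcal T^\star(u,v)=v$. On a long box, every constant has mean absolute error at least $H/32$, which proves the bound.

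Otherwise, note that the cores of the quiet leaves have total volume at least $2^{-p-2}$. The set $\Omega$ of their points that lie in no long box then has volume at least $2^{-p-3}$. At a point of $\Omega$ in the leaf $Q\times I_j$, the estimator uses only outcomes from the periods $B_j$.

Draw independent fair bits $\omega_{Q,j}$ and $\omega'_{Q,j}$ for all leaves of level $H$. Let $\mathcal T^\star=\sum_{Q,j}\omega_{Q,j}\phi_{Q,j}$ and $M^\star=xy^\top$, where

$$
y_t=\sum_j\psi_j(t/T),\qquad x_z=c_1H\sum_{Q,j}\omega'_{Q,j}\psi_Q(u_z)\bar W_{zj}.
$$

The entries of $x$ and $y$ lie in $[0,1]$. For $u_z\in Q$ and $t\in B_j$,

$$
\mathbb EO_{zt}=\phi_{Q,j}(X^{zt})\Big(\omega_{Q,j}W_{zt}+\omega'_{Q,j}\bar W_{zj}+\sum_{i\ne j}\omega'_{Q,i}\bar W_{zi}\Big).
$$

Fix a point of $\Omega$ in $Q\times I_j$. Condition on the bits of all other leaves, and on the event $\omega_{Q,j}+\omega'_{Q,j}=1$, which has probability $1/2$. Two equally likely configurations remain.

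On the periods $B_j$, their means differ by $Z^{Q,j}$, whose Frobenius norm is at most 1 by (7). Their effects at the chosen point differ by at least $c_1H/16$. The expected absolute error at that point is therefore at least $\frac12\cdot\frac14\cdot\frac{c_1H}{32}$. Integrating over $\Omega$ gives a Bayes risk of order at least $H\ge\epsilon_1$. ∎
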